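\documentclass[12pt,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\wkto}{\rightsquigarrow}

\begin{document}

\title[Central Limit Theorems without Affinity Sets]{Central Limit Theorems without Affinity Sets: A Third-Moment Criterion for Increasing Functions of Independent Binary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chandrasekhar, Jackson, McCormick and Thiyageswaran prove asymptotic normality by collecting nearly all covariance in affinity sets. We ask what decides normality in diffusion and spillover models when no small sets can do this. Let $S$ be a sum of increasing functions of independent binary inputs, with standard deviation $\sigma$. A witness is a minimal set of inputs that lifts one summand to a given level, and $\beta$ is the largest rise in $\E S$ caused by switching on two overlapping witnesses. We prove that the Wasserstein distance from the standardized sum to the normal law is at most $4\beta/\sigma$ minus the skewness of $S$. When $\beta=o(\sigma)$, the standardized sum is asymptotically standard normal if and only if, in the limit, half of the variance lies on each side of the mean. For $n$ binary summands with witnesses of size at most $w$, we also bound the skewness: if no input can change $S$ by more than $\Delta$, then $w\Delta\log n=o(\sigma)$ implies normality. For a discrete-time SIR diffusion run for $T$ periods on any directed network, with fixed or independent seeds, the criterion applies if the expected effect of any one extra, maximally infectious seed is $o(\sigma/T)$. Normality holds outright if the expected reach of any such seed acting alone is $o(\sigma/(T\log n)^2)$.

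\noindent{\bf Keywords:} Central limit theorem, Stein's method, network diffusion, Harris inequality
\end{abstract}

\maketitle

\section{Introduction}

When an infection, a piece of information or a treatment effect spreads through a network, every pair of outcomes may be correlated. Chandrasekhar, Jackson, McCormick and Thiyageswaran \cite{CJMT} give a central limit theorem that allows this. They attach to each outcome an \emph{affinity set}, and they require, among other things, that the dependence on outcomes outside these sets be negligible in total. Their applications include sub-critical diffusion and peer effects with increasing exposures.

Even a simple diffusion may have no small affinity sets. Seed each of $n$ people independently with probability $1/2$. Let each seed infect each other person with probability $q=1/n$, and stop there. Any two infection indicators have covariance
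\[
\tfrac14\left[(1-q+q^2/2)^{n-2}-(1-q/2)^{2n-2}\right]\sim \frac{5}{16\,\mathrm{e}\,n},
\]
and the variance of their sum has order $n$. Assumption 3 of \cite{CJMT} forces the covariance left outside the affinity sets to be $o(n)$. The sets must therefore contain all but $o(n^2)$ of the pairs.

Covariances of order $1/n$ can also come from a weak common shock, in which case the limit need not be normal. So we ask: \emph{for the increasing diffusion and spillover models of \cite{CJMT}, what decides normality when the covariance cannot be localized?} We show that, if no single explanation of an outcome noticeably moves the expected total, normality can fail in only one way. The total must be skewed to the left.

To place this answer, recall that Stein's method proves normality of a standardized sum $W$ by showing that $\E[Wf(W)]$ is close to $\E f'(W)$. Most implementations use locality. Bounds for dependency graphs, from \cite{CS} to the recent \cite{Jan}, need most pairs to be independent. The limit theorems for positively associated variables in \cite{New,Bul,GW} use only covariances, but need them to be concentrated in blocks or near the diagonal. Chatterjee's method \cite{Cha} treats general functions of independent inputs, and leaves the user to prove that an auxiliary random sum concentrates. Central limit theorems for epidemics, such as \cite{Neal,Ball,BYY}, rely on a particular model of the network.

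A second literature reduces normality to one moment. The fourth moment is decisive within a fixed Wiener chaos \cite{NP}. Together with small influences, it suffices for degenerate statistics of fixed order \cite{dJ,DK}. The third moment is decisive for quadratic variations of stationary Gaussian sequences \cite{NV}. An outbreak size has none of these forms. The closest precedent we know is in Poisson approximation, where a monotone coupling reduces the error to the mean, the variance and a diagonal term \cite{BHJ}; see \cite{DLU} for a treatment through stochastic orders.

To preview our conditions, let $S$ be a sum of increasing functions of independent binary inputs. Let $\sigma$ be its standard deviation and $W=(S-\E S)/\sigma$. A \emph{witness} is a minimal set of inputs that produces an outcome. In a diffusion, it is one chain of transmissions. Informally, the conditions are as follows.
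\begin{enumerate}
\item Small witnesses: switching on two overlapping witnesses raises $\E S$ by at most $\beta$, and $\beta$ is small relative to $\sigma$.
\item Balance: about half of the variance of $S$ comes from each side of its mean.
\end{enumerate}
Given the first condition, the second is necessary and sufficient for $W\wkto\Nrm(0,1)$. In every finite sample we have the Wasserstein bound
\[
d_W\bigl(W,\Nrm(0,1)\bigr)\le \frac{4\beta}{\sigma}-\E W^3 .
\]

This has several consequences. First, the researcher need not group the outcomes or verify any decay of correlation. Each outcome may depend on every input.

Second, checking the unweighted total is enough. Its normality implies joint normality of signed linear combinations of the outcomes, provided their weights are bounded and their covariance matrix is nondegenerate at scale $\sigma^2$.

Third, the skewness can often be bounded in advance. For binary outcomes with short witnesses, a bounded-differences condition is enough. Conditions of this kind are normally used for concentration \cite{Tal}, and here they give a limit law.

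Fourth, the results apply to SIR diffusion on every directed network, with unequal transmission probabilities, random infectious periods and a finite horizon. The seeds may be fixed in advance. The criterion does not require sub-criticality. In the sub-critical case it gives a central limit theorem whose only input from the network, besides $\sigma$, is the expected reach of one seed.

Our proofs use three ideas from elsewhere. The measures we compare are versions of the zero-bias transform of Goldstein and Reinert \cite{GR}. Conditioning on a set of inputs and then applying Harris' inequality is familiar from the proof of Janson's inequality in \cite{BS}. The skewness bound uses the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, which Traxler \cite{Tra} applied to influences. The step we have not seen before is that witnesses order the zero-bias transform against the original law, up to an error $\beta$.

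Section~\ref{sec:thm} states the theorems. Section~\ref{sec:models} treats two general models of dependence. Section~\ref{sec:apps} treats diffusion and shows that the terms in our bounds are needed. Section~\ref{sec:disc} describes what is not covered. The theorems are proved in the Appendix.

\section{The Theorems}\label{sec:thm}

Let $\xi_1,\dots,\xi_N$ be independent Bernoulli \emph{inputs} with means $p_e\in(0,1)$ and variances $v_e=p_e(1-p_e)$. We identify $\xi$ with the set of inputs that are on. For a function $F$ of the inputs, write
\[
D_eF(\xi)=F(\xi\cup e)-F(\xi\setminus e).
\]
Throughout, ``increasing'' means nondecreasing.

\begin{assumption}[Increasing outcomes]\label{mono}
Each outcome $X_1,\dots,X_n$ is a real-valued increasing function of $\xi$.
\end{assumption}

Put
\[
S=\sum_iX_i,\qquad \mu=\E S,\qquad \sigma^2=\var(S),\qquad \kappa=\E(S-\mu)^3 .
\]
We assume $\sigma>0$ and set $W=(S-\mu)/\sigma$. A \emph{contrast} is a vector $a\in[-1,1]^n$ for which $\sigma_a^2=\var(a\cdot X)$ is positive. Its standardized version is $W_a=a\cdot(X-\E X)/\sigma_a$. We abbreviate
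\[
d_W(Y)=\sup\bigl\{|\E h(Y)-\E h(Z)|:\ h\text{ is 1-Lipschitz}\bigr\},\qquad Z\sim\Nrm(0,1).
\]
In limit statements we consider a triangular array, and every object may depend on $n$.

\subsection{Witnesses}
A set $\gamma$ of inputs is a \emph{witness} of $X_i$ if, for some real $t$, it is a minimal set with $X_i(\gamma)\ge t$. For a binary outcome, the nonempty witnesses are minimal sets that make the outcome equal to one. Define
\[
\beta=\max_{\gamma\cap\gamma'\ne\emptyset}\ \bigl\{\E S(\xi\cup\gamma\cup\gamma')-\E S\bigr\},
\]
where $\gamma$ and $\gamma'$ range over the witnesses of all outcomes and may coincide. Only first moments enter $\beta$, and the number of witnesses plays no role.

\subsection{The Central Limit Theorem}
We begin with the finite-sample bound.

\begin{theorem}\label{third}
Under Assumption \ref{mono}, every contrast $a$ satisfies
\[
d_W(W_a)\le\frac{4\beta\sigma^2-\kappa}{\sigma_a^3}.
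\]
In particular, $d_W(W)\le4\beta/\sigma-\E W^3$.
\end{theorem}

The right side is therefore nonnegative, so the skewness is at most $4\beta/\sigma$. Our second assumption makes this term vanish. It plays the part of asymptotic negligibility in Feller's theorem.

\begin{assumption}[Small witnesses]\label{small}
$\beta=o(\sigma)$.
\end{assumption}

Under Assumptions \ref{mono} and \ref{small}, $\E W^3\to0$ implies normality. Convergence in distribution does not in general imply convergence of third moments, so for an exact criterion we measure asymmetry with second moments.

\begin{assumption}[Balance]\label{bal}
$\E\bigl[(S-\mu)^2\,\mathbf 1\{S>\mu\}\bigr]/\sigma^2\to1/2$. Equivalently, $\E[W|W|]\to0$.
\end{assumption}

\begin{theorem}\label{iff}
Under Assumptions \ref{mono} and \ref{small}, the following are equivalent.
\begin{itemize}
\item[(i)] Assumption \ref{bal} holds.
\item[(ii)] $W\wkto\Nrm(0,1)$.
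\item[(iii)] Whenever $k$ and $\epsilon>0$ are fixed, $A_n\in[-1,1]^{k\times n}$, and the covariance matrix $\Sigma_n$ of $A_nX$ has least eigenvalue at least $\epsilon\sigma^2$,
\[
\Sigma_n^{-1/2}A_n(X-\E X)\wkto\Nrm(0,I_{k\times k}).
\]
\end{itemize}
\end{theorem}

\subsection{Bounding the Skewness}
There are two ways to avoid computing $\kappa$. The first exchanges on and off. The outcomes $-X_i$ are increasing in the inputs $1-\xi_e$. Let $\bar\beta$ be the value of $\beta$ for this reflected array. Reflection changes the sign of $\kappa$, so averaging the two bounds from Theorem~\ref{third} gives the following.

\begin{corollary}\label{two}
Under Assumption \ref{mono}, $d_W(W_a)\le2(\beta+\bar\beta)\sigma^2/\sigma_a^3$ for every contrast $a$.
\end{corollary}

In a diffusion, one chain explains an infection, but an escape requires every route to fail. So $\bar\beta$ is hard to control. The second approach uses only the witnesses of the original array.

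\begin{theorem}\label{skew}
Let Assumption \ref{mono} hold with $X_i\in\{0,1\}$, and let every witness have at most $w$ elements. For any $\Delta>0$, put
\[
\ell=\max\Bigl\{0,\log\frac{nw\Delta}{\sigma^2}\Bigr\},\qquad r=\sum_ev_e\,\E(D_eS-\Delta)_+ .
\]
Then
\[
-\kappa\le(6+8\ell)\,w\Delta\sigma^2+8n^2Nr .
\]
\end{theorem}

The remainder $r$ allows an input to change $S$ by more than $\Delta$ on a rare event.

\section{Models of Dependence}\label{sec:models}

\subsection{Peer Effects with Few Sources}

\subsubsection{Environment}
The inputs are independent treatments, with $p_e\in[\delta,1-\delta]$ for some $\delta\in(0,1/2]$. Each outcome is an increasing function of at most $d$ treatments. One treatment may affect any number of outcomes. The dependency graph can then be complete, whereas \cite{AS} requires its degrees to be bounded. Let
\[
\theta=\max_e\E D_eS=\max_e\frac{\cov(S,\xi_e)}{\var(\xi_e)}
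\]
be the largest average effect of one treatment on the total.

\subsubsection{Application of Theorem \ref{third}}

\begin{corollary}\label{peer}
In this environment, $d_W(W_a)\le8\,\delta^{-(2d-2)}\,\theta\sigma^2/\sigma_a^3$ for every contrast $a$. In particular, for fixed $d$ and $\delta$, if $\max_e\mathrm{corr}(S,\xi_e)\to0$ then $W\wkto\Nrm(0,1)$.
\end{corollary}

\begin{proof}
Two overlapping witnesses contain at most $2d-1$ inputs. Switch them on one at a time. The $k$-th step raises the mean by at most the conditional mean of some $D_eS\ge0$, given an event of probability at least $\delta^{k-1}$. Hence
\[
\beta\le\theta\sum_{k=1}^{2d-1}\delta^{-(k-1)}\le2\delta^{-(2d-2)}\theta .
\]
The same bound holds for $\bar\beta$, and Corollary~\ref{two} applies.
\end{proof}

\subsection{Bounded Differences}

\subsubsection{Environment}
Now $S$ counts how many of $n\ge2$ increasing events occur. Each event may depend on all the inputs, but its witnesses have at most $w$ elements. Changing one input changes $S$ by at most $\Delta$. The probabilities $p_e$ are arbitrary.

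\subsubsection{Application of Theorems \ref{third} and \ref{skew}}

\begin{corollary}\label{lip}
In this environment, $d_W(W_a)\le(14+8\ell)\,w\Delta\sigma^2/\sigma_a^3$ for every contrast $a$. In particular, if $w\Delta\log n=o(\sigma)$ then $W\wkto\Nrm(0,1)$.
\end{corollary}

\begin{proof}
We have $\beta\le2w\Delta$ and $r=0$, which gives the bound. Since $S$ is integer-valued and not constant, $\Delta\ge1$. So $\ell\le\log n$ once $\sigma\ge w\Delta$.
\end{proof}

It matters that each outcome has its own short witnesses. With $N$ fair inputs and $N$ even, $\min\{\sum_e\xi_e,N/2\}$ has differences at most one, and any value $k$ that it reaches is certified by $k$ inputs. This is enough for Talagrand's concentration inequality \cite{Tal}, but the limit is not normal.

\section{Applications}\label{sec:apps}

\subsection{Diffusion on an Arbitrary Directed Network}\label{sec:diff}

\subsubsection{Environment}
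There are $n\ge2$ nodes. Node $i$ is a seed, infected at time $0$, with probability $\alpha_i\in[0,1]$. It has an infectious period $\tau_i\in\{1,\dots,K\}$, whose law may depend on $i$. For $j\ne i$ and $1\le k\le K$, a contact $(i,j,k)$ is present with probability $q_{ijk}\in[0,1]$. All these variables are independent. Suppose $i$ is infected at time $t$, the contact $(i,j,k)$ is present, and $k\le\tau_i$. Then $j$ is infected at time $t+k$, unless it was infected earlier. Let $X_i$ indicate infection by a finite time $T\ge1$. Since delays above $T$ are irrelevant, we may take $K\le T$.

Take $K=1$, $\alpha_i\in\{0,1\}$, and a common probability on the links of an undirected graph. This gives the model of \cite[Section 4.3]{CJMT}, conditional on its seeds. A mean-zero moment function of a binary $X_i$ is a multiple of $X_i-\E X_i$. The estimating equations considered there are thus contrasts, up to scale.

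Let $R_i$ be the number of additional nodes infected by time $T$ when $i$ is made a seed with $\tau_i=K$, all else being unchanged. Put
\[
\chi=\max_i\E R_i .
\]
When $K=1$ and $\alpha_i>0$, $\E R_i$ is the covariance of $S$ with the seed indicator of $i$, divided by $\alpha_i$.

A small $\chi$ does not require sub-criticality. Suppose $K=1$ and every $\alpha_i\ge\alpha>0$. Let $B_j$ be the set of nodes that would infect $j$ by time $T$ if seeded. Then
\[
\sum_i\E R_i=\sum_j\E\bigl[|B_j|\,\mathbf 1\{B_j\text{ has no seed}\}\bigr]\le\sum_j\E\bigl[|B_j|(1-\alpha)^{|B_j|}\bigr]\le\frac n\alpha .
\]
For instance, if all probabilities depend only on membership in $b$ blocks of equal size, symmetry gives $\chi\le b/\alpha$ at every level of contagiousness.

\subsubsection{Application of Theorems \ref{third}--\ref{skew}}

\begin{corollary}\label{diff}
In this environment, the following hold for every contrast $a$.
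\begin{itemize}
\item[(a)] $d_W(W_a)\le(12T\chi\sigma^2-\kappa)/\sigma_a^3$. If $T\chi=o(\sigma)$, the three statements of Theorem~\ref{iff} are equivalent.
\item[(b)] If $\Delta\ge1$ and $\Pr(R_i>\Delta)\le n^{-9}$ for every $i$, then
\[
d_W(W_a)\le\bigl(50+24\log(3n)\bigr)\,T\Delta\,\sigma^2/\sigma_a^3 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Write $\tau_i=\max\{k:b_{ik}=1\}$, where $b_{i1}=1$ and the other $b_{ik}$ are independent bits with means $\Pr(\tau_i=k\mid\tau_i\le k)$. The mean is taken to be $1$ if the conditioning event is null. The inputs are the seed, duration and contact bits, with deterministic bits held fixed. There are $N\le n^2T$ of them. Say that $j$ \emph{owns} its seed bit, its duration bits and the contacts $(i,j,k)$ directed into it. Write $o(\Gamma)$ for the set of owners of a set $\Gamma$ of inputs.

A \emph{chain} is a sequence of distinct nodes joined by present contacts $(i,j,k)$ with $k\le\tau_i$, whose delays sum to at most $T$. A node is infected by time $T$ exactly when a chain leads to it from a seed. So Assumption~\ref{mono} holds. A witness has at most $2T+1$ elements and at most $T+1$ owners.

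For every set $\Gamma$ of inputs,
\begin{equation}\label{sub}
S(\xi\cup\Gamma)-S(\xi)\le\sum_{i\in o(\Gamma)}R_i(\xi).
\end{equation}
To see this, take a node infected in $\xi\cup\Gamma$ but not in $\xi$, and a chain leading to it from a seed. The chain meets $o(\Gamma)$. Let $i$ be its last node in $o(\Gamma)$. The rest of the chain is a chain in $\xi$ once $\tau_i$ is set to $K$. Hence the node is counted by $R_i(\xi)$.

By \eqref{sub}, $\beta\le(2T+1)\chi\le3T\chi$, which proves (a).

For (b), note that $d_W(W_a)\le2$. Also $\sigma_a\le\sigma$, because the outcomes have nonnegative covariances by Harris' inequality. So we may assume $\sigma\ge T\Delta$. Then $1\le T\le\sigma\le n$ and $N\le n^3$. If $i$ owns $e$, \eqref{sub} gives $D_eS(\xi)\le R_i(\xi\setminus e)$, and therefore
\[
v_e\E(D_eS-\Delta)_+\le\E\bigl[\mathbf 1\{\xi_e=0\}(R_i-\Delta)_+\bigr]\le n^{-8}.
\]
Thus $8n^2Nr\le8$. We also have $\chi\le2\Delta$, and with $w=3T$ we have $\ell\le\log(3n)$. Substituting the bound of Theorem~\ref{skew} into (a) proves (b).
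\end{proof}

\subsection{Sub-Critical Diffusion}

\subsubsection{Environment}
Keep the preceding model. Let $C_i$ be the set infected by time $T$ when $i$ is the only seed and $\tau_i=K$. Put $\rho=\max_i\E|C_i|$. We impose nothing on degrees, on the number of routes into a node, or on the placement of the seeds.

\subsubsection{Application of Theorems \ref{third} and \ref{skew}}

\begin{corollary}\label{subcrit}
There is an absolute constant $C$ such that, in this environment, every contrast satisfies
\[
d_W(W_a)\le C\rho\,(T\log n)^2\,\sigma^2/\sigma_a^3 .
\]
In particular, if $\rho\,(T\log n)^2=o(\sigma)$, all three statements of Theorem~\ref{iff} hold.
\end{corollary}

\begin{proof}
We use a moment bound in the spirit of the tree-graph inequalities of \cite{AN}. Fix nodes $j_1,\dots,j_k$. A minimal set $\Gamma$ of inputs that puts them all in $C_i$ lies in a union of $k$ chains from $i$. It has at most $kT$ owners. The argument for \eqref{sub} gives
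\[
C_i(\xi\cup\Gamma)\subset C_i(\xi)\cup\bigcup_{j\in o(\Gamma)}C_j(\xi).
\]
By Lemma~\ref{first} in the Appendix,
\[
\E\bigl[|C_i|\,\mathbf 1\{j_1,\dots,j_k\in C_i\}\bigr]\le(kT+1)\rho\;\Pr(j_1,\dots,j_k\in C_i).
\]
Summing over $j_1,\dots,j_k$ and inducting on $k$ gives $\E|C_i|^k\le k!\,(T\rho)^k$. Hence $\E\exp(|C_i|/(2T\rho))\le2$. Since $R_i\le|C_i|$, Corollary~\ref{diff}(b) applies with $\Delta=20T\rho\log n$. The last assertion follows from Corollary~\ref{diff}(a), as $\chi\le\rho$.
\end{proof}

The example in the Introduction has $T=1$, $\rho\le2$ and $\sigma$ of order $\sqrt n$, so it is covered.

Long horizons can be truncated. Fix $K$ and $\lambda<1$, and suppose $\sum_{j,k}q_{ijk}\le\lambda$ for every $i$. Then $\rho\le1/(1-\lambda)$. For $L=\lceil4\log n/(1-\lambda)\rceil$, a self-avoiding path of $L$ present contacts exists with probability at most $n\lambda^L\le n^{-3}$. Stopping at time $KL$ therefore changes $S$ by at most $n^{-1/2}$ in $L^2$. It follows that $W\wkto\Nrm(0,1)$ whenever $\sigma/\log^4n\to\infty$. This holds for every seeding allowed above and every horizon, including $T=\infty$.

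\subsection{Cases in Which the Bounds Are Tight}
The first three examples are diffusions with $K=1$.

\subsubsection{The skewness term}
Take $m2^L$ disjoint blocks of size $L$, with certain transmission inside blocks and none across them. Let $\alpha_i=1/2$, $T=1$ and $L\to\infty$. Then $n-S$ is $L$ times a $\mathrm{Bin}(m2^L,2^{-L})$ variable, so
\[
\chi=L2^{-L},\qquad\sigma\sim L\sqrt m,\qquad\E W^3\sim-m^{-1/2}.
\]
Assumption~\ref{small} holds. For fixed $m$ the limit is a reflected, standardized Poisson law, so Assumption~\ref{bal} is not redundant. If $m\to\infty$, Corollary~\ref{diff}(a) gives $d_W(W)\le(1+o(1))m^{-1/2}$. This is the true order, because $W$ lies on a lattice with spacing asymptotic to $m^{-1/2}$.

\subsubsection{The factor $T$}
Take disjoint binary trees of depth $T$. Seed exactly the roots, and transmit from parent to child with probability $1/2$. The generation sizes in a tree form a martingale with mean $1$ and increments of variance $1/2$. The outbreak $Y$ in one tree therefore has $\E Y=T+1$ and $\var(Y)=\frac12\sum_{j\le T}j^2\sim T^3/6$. Since $\E Y^3\ge(\E Y^2)^2/\E Y$, we get $\kappa/\sigma^2\ge(1/6+o(1))T^2$, while $\chi\le T+1$. If $12T$ in Corollary~\ref{diff}(a) were replaced by $o(T)$, the bound would be negative.

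\subsubsection{The logarithm in Theorem \ref{skew}}
Take $m=2L^4$ sources, each seeded with probability $1/2$, and $M=\lceil\exp(2L)\rceil$ unseeded targets. Each source contacts each target with probability $q=L^{-3}$, and $T=1$. Thus $w=2$. Given the number $B$ of seeds, the number of uninfected targets is $\mathrm{Bin}(M,(1-q)^B)$.

Put $h=-\log(1-q)$, $Y=(1-q)^{B-m/2}$ and $s^2=mh^2/4\sim1/(2L^2)$. For fixed $k$,
\[
\E Y^k=\cosh(kh/2)^m=\exp\bigl(k^2s^2/2+O(L^{-8})\bigr).
\]
So $Y$ has variance asymptotic to $s^2$ and third central moment asymptotic to $3s^4$. Up to an error of order $\exp(L/2)$ in $L^3$, the total $S$ equals $M-M(1-q)^{m/2}Y$. Hence $-\kappa/\sigma^2\sim\frac32\exp(L)/L^2$.

By Hoeffding's inequality, $B\ge m/2-L^3$ except with probability at most $\exp(-L^2)$. Given seeds with this property, each $R_i$ is at most one plus a binomial variable with mean at most $3\exp(L)/L^3$. For $\Delta=10\exp(L)/L^3$, Chernoff's bound and \eqref{sub} then give $n^2Nr\to0$. Yet $-\kappa/(\Delta\sigma^2)$ has order $L$, which is the order of $\log n$.

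\section{Discussion}\label{sec:disc}

Affinity sets describe where the covariance of an outcome lies. Witnesses describe how the outcome can arise. For increasing outcomes, a first-moment bound on witnesses reduces asymptotic normality to the behavior of one number, however widely the covariance is spread.

Several settings are not covered. Monotonicity is essential. For independent fair bits $\xi_i,\eta_j$ with $i,j\le m$, let $S=\sum_{i,j}\mathbf 1\{\xi_i=\eta_j\}$. This sum is symmetric about its mean and has $\sigma=m/2$. Fixing any four bits moves its mean by $O(1)$. Its standardized limit is nevertheless a product of two independent normals. The theorem of \cite{CJMT} needs neither monotonicity nor independent inputs, so our results do not contain it.

Independence of the inputs also means that a uniformly chosen seed set of fixed size is covered only after conditioning on the seeds. Our rates are in Wasserstein distance, and the usual conversion to Kolmogorov distance costs a square root. Finally, we do not claim that the factor $(T\log n)^2$ in Corollary~\ref{subcrit} is optimal.

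\appendix
\section{Proofs of Theorems \ref{third}--\ref{skew}}

We use two published results. Harris' inequality \cite{Har} says that two increasing functions of finitely many independent bits have nonnegative covariance. Stein's lemma \cite[Theorem 3.1]{Ross} says that
\begin{equation}\label{stein}
d_W(Y)\le\sup_f\bigl|\E[Yf(Y)-f'(Y)]\bigr|,
\end{equation}
where $f$ ranges over differentiable functions such that $|f'|\le1$ and $f'$ is $2$-Lipschitz. Lipschitz constants on $\mathbb R^n$ always refer to the norm $\sum_i|x_i|$.

\subsection*{Preliminary lemmas}
Let $\xi'$ be an independent copy of $\xi$. Let $\xi^{[e]}$ agree with $\xi$ in the coordinates below $e$ and with $\xi'$ in the others. The pair $(\xi,\xi^{[e]})$ is exchangeable. The following identity is standard; a symmetrized form underlies \cite{Cha}.

\begin{lem}\label{covid}
For any functions $F,G$ of the inputs,
\[
\cov(F,G)=\sum_ev_e\,\E\bigl[D_eF(\xi^{[e]})\,D_eG(\xi)\bigr].
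\]
\end{lem}

\begin{proof}
Reveal the inputs in order. The $e$-th martingale difference of $F$ is $(\xi_e-p_e)\E[D_eF\mid\xi_1,\dots,\xi_{e-1}]$, and likewise for $G$. Martingale differences with distinct indices are orthogonal. Given $\xi_1,\dots,\xi_{e-1}$, the vectors $\xi$ and $\xi^{[e]}$ are independent and have the same law.
\end{proof}

\begin{lem}\label{first}
Let $\omega$ be a finite vector of independent bits. Let $\mathcal I$ be a nonempty increasing event, $\mathcal Q$ a decreasing event and $F$ an increasing function. Then
\[
\E\bigl[F\,\mathbf 1_{\mathcal I\cap\mathcal Q}\bigr]\le\Pr(\mathcal I\cap\mathcal Q)\,\max_\Gamma\E F(\omega\cup\Gamma),
\]
where $\Gamma$ ranges over the minimal elements of $\mathcal I$.
\end{lem}

\begin{proof}
List the minimal elements as $\Gamma_1,\Gamma_2,\dots$. Then $\mathcal I\cap\mathcal Q$ is the disjoint union of the events $\{\Gamma_k\subset\omega\}\cap\mathcal Q_k$, where
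\[
\mathcal Q_k=\mathcal Q\cap\{\Gamma_l\not\subset\omega\text{ for all }l<k\}.
\]
Each $\mathcal Q_k$ is decreasing. Given $\Gamma_k\subset\omega$, the bits are still independent. By Harris' inequality, conditioning further on $\mathcal Q_k$ cannot raise the mean of $F$ above $\E F(\omega\cup\Gamma_k)$. Multiply by the probability of the $k$-th event and sum over $k$.
\end{proof}

Let $V$ be uniform on $[0,1]$ and independent of $(\xi,\xi')$. Put $Y_e=X(\xi\setminus e)+V\,D_eX(\xi)\in\mathbb R^n$ and $c_{ij}=\cov(X_i,X_j)$. For continuous $H:\mathbb R^n\to\mathbb R$, define
\begin{align*}
\nu_{ij}(H)&=\sum_ev_e\,\E\bigl[D_eX_i(\xi^{[e]})\,D_eX_j(\xi)\,H(Y_e)\bigr],\\
\Lc_{ij}(H)&=\nu_{ij}(H)-c_{ij}\,\E H(X).
\end{align*}
By Assumption~\ref{mono}, $\nu_{ij}$ is a nonnegative measure. By Lemma~\ref{covid}, its mass is $c_{ij}$. For continuously differentiable $F$, the same lemma and the fundamental theorem of calculus give $\cov(X_i,F(X))=\sum_j\nu_{ij}(\partial_jF)$. Hence, for continuously differentiable $f:\mathbb R\to\mathbb R$,
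\begin{equation}\label{ident}
\E[W_af(W_a)-f'(W_a)]=\frac1{\sigma_a^2}\sum_{i,j}a_ia_j\,\Lc_{ij}(H),\qquad H(x)=f'\Bigl(\frac{a\cdot(x-\E X)}{\sigma_a}\Bigr).
\end{equation}
Write $s(x)=\sum_ix_i-\mu$. Taking every $a_i=1$ and $f(y)=y^2$ gives
\begin{equation}\label{kap}
\frac\kappa2=\sum_{i,j}\Lc_{ij}(s)=\sum_{i,j}\nu_{ij}(s).
\end{equation}

The next lemma is the one-sided comparison on which Theorems \ref{third} and \ref{iff} rest.

\begin{lem}\label{order}
If $H$ is increasing in each coordinate and $1$-Lipschitz, then $\Lc_{ij}(H)\le\beta c_{ij}$.
\end{lem}

\begin{proof}
We have $H(Y_e)\le H(X(\xi\cup e))$. Also,
\[
D_eX_i(\xi^{[e]})\,D_eX_j(\xi)=\iint\mathbf 1_{\mathcal E(e,t,t')}\,dt\,dt',
\]
where $\mathcal E=\mathcal E(e,t,t')$ is the event that
\[
X_i(\xi^{[e]}\setminus e)<t\le X_i(\xi^{[e]}\cup e)\quad\text{and}\quad X_j(\xi\setminus e)<t'\le X_j(\xi\cup e).
\]
Fix $e,t,t'$ for which $\mathcal E$ is nonempty, and work with the bits $\omega=(\xi,\xi')$. Let $\mathcal Q$ be the event that the two strict inequalities hold. It is decreasing. Let $\mathcal I$ be the event that there are minimal elements $\gamma$ of $\{X_i\ge t\}$ and $\gamma'$ of $\{X_j\ge t'\}$ with
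\[
e\in\gamma\cap\gamma',\qquad\gamma\setminus e\subset\xi^{[e]},\qquad\gamma'\setminus e\subset\xi .
\]
It is increasing.

On $\mathcal E$, the sets $\xi^{[e]}\cup e$ and $\xi\cup e$ contain minimal elements of the two level sets, and the strict inequalities force these to contain $e$. Conversely, $\mathcal I$ implies the two weak inequalities. So $\mathcal E=\mathcal I\cap\mathcal Q$.

If $\Gamma$ is a minimal element of $\mathcal I$, the coordinates of $\xi$ in $\Gamma$ lie in $\gamma\cup\gamma'$ for one such pair. For every such pair, monotonicity of $X$ and the Lipschitz bound give
\[
\E H\bigl(X(\xi\cup\gamma\cup\gamma')\bigr)\le\E H(X)+\E S(\xi\cup\gamma\cup\gamma')-\E S\le\E H(X)+\beta .
\]
Lemma~\ref{first}, applied to $F=H(X(\xi\cup e))$, now yields
\[
\E\bigl[H(X(\xi\cup e))\,\mathbf 1_{\mathcal E}\bigr]\le\Pr(\mathcal E)\,\bigl(\E H(X)+\beta\bigr).
\]
Integrate over $t$ and $t'$, multiply by $v_e$, and sum over $e$. The result is $\nu_{ij}(H)\le c_{ij}(\E H(X)+\beta)$.
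\end{proof}

\subsection*{Proof of Theorem \ref{third}}
Let $H$ be any $1$-Lipschitz function. Both $(s+H)/2$ and $(s-H)/2$ are increasing and $1$-Lipschitz. Lemma~\ref{order} therefore gives
\[
|\Lc_{ij}(H)|\le2\beta c_{ij}-\Lc_{ij}(s).
\]
Summing and using \eqref{kap},
\[
\sum_{i,j}|\Lc_{ij}(H)|\le2\beta\sigma^2-\kappa/2 .
\]
For $f$ as in \eqref{stein}, the function $H$ in \eqref{ident} is $(2/\sigma_a)$-Lipschitz. Since $|a_ia_j|\le1$, the left side of \eqref{ident} is at most $(4\beta\sigma^2-\kappa)/\sigma_a^3$ in absolute value. \qed

\subsection*{Proof of Theorem \ref{iff}}
Statement (ii) is a special case of (iii). If (ii) holds, then $W^2$ is uniformly integrable, because $\E W^2=1$ equals the second moment of the limit. Hence $\E[W|W|]\to0$, which is (i). It remains to show that (i) implies (iii). Rescale the outcomes so that $\sigma=1$. Then $\beta\to0$ and $\sum_{i,j}c_{ij}=1$.

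For $y\ge0$, let $m(y)=\int_0^\infty\exp(-yt-t^2/2)\,dt$. It satisfies $m'(y)=ym(y)-1$. Put $g(y)=|y|+m(|y|)$ for real $y$. Then
\[
g'(y)=y\,m(|y|),\qquad yg(y)-g'(y)=y|y|,\qquad g''(y)=\int_0^\infty t^2\exp(-|y|t-t^2/2)\,dt .
\]
Thus $g''$ is positive, decreasing in $|y|$, and at most $\sqrt{\pi/2}<3/2$. With $G(x)=g'(s(x))$, identity \eqref{ident} gives
\[
\sum_{i,j}\Lc_{ij}(G)=\E[W|W|].
\]

Fix $B,L\ge1$, and let $H$ be $L$-Lipschitz with $|H|\le1$. Define the cutoff
\[
\Psi(x)=\min\bigl\{1,(B+1-|s(x)|)_+\bigr\}.
\]
The product $H\Psi$ is $(L+1)$-Lipschitz and vanishes where $|s|\ge B+1$. So, with $\lambda=g''(B+1)/(L+1)$, both functions $G\pm\lambda H\Psi$ are increasing and $3$-Lipschitz. Lemma~\ref{order} gives $\lambda|\Lc_{ij}(H\Psi)|\le3\beta c_{ij}-\Lc_{ij}(G)$. Hence
\begin{equation}\label{inner}
\sum_{i,j}|\Lc_{ij}(H\Psi)|\le\eta_n:=\frac{3\beta-\E[W|W|]}{\lambda},
\end{equation}
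and $\eta_n\to0$ by (i).

For the remaining part, use $|H(1-\Psi)|\le1-\Psi$ and the nonnegativity of $\nu_{ij}$:
\begin{align*}
\sum_{i,j}|\Lc_{ij}(H(1-\Psi))|&\le\sum_{i,j}\nu_{ij}(1-\Psi)+\E[1-\Psi(X)]\\
&=2\,\E[1-\Psi(X)]-\sum_{i,j}\Lc_{ij}(\Psi)\ \le\ \frac2{B^2}+\eta_n .
\end{align*}
The last step uses Chebyshev's inequality and \eqref{inner} with $H=1$. Let $n\to\infty$ and then $B\to\infty$. We find that $\sum_{i,j}|\Lc_{ij}(H)|\to0$, uniformly over such $H$. By \eqref{stein} and \eqref{ident}, $d_W(W_a)\to0$ for any sequence of contrasts with $\sigma_a$ bounded away from zero.

Finally, let $A_n$ be as in (iii), and fix a unit vector $u\in\mathbb R^k$. The vector $a=\sqrt{\epsilon/k}\;A_n^{\top}\Sigma_n^{-1/2}u$ has entries in $[-1,1]$. It satisfies $\sigma_a^2=\epsilon/k$ and $W_a=u^\top\Sigma_n^{-1/2}A_n(X-\E X)$. The Cram\'er--Wold device gives (iii). \qed

\subsection*{Proof of Theorem \ref{skew}}
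For a set $\eta$ of inputs, put
\[
M_j(\eta)=\sum_{f=1}^Np_f\,\mathbf 1\{X_j(\eta)=0,\ X_j(\eta\cup f)=1\}.
\]
This is the total probability weight of the inputs that would each switch outcome $j$ on. The following is the coding lemma of \cite{PPZ} for biased bits. We include their argument.

\begin{lem}\label{ppz}
If $X_j$ is binary and increasing, with witnesses of size at most $w$, then $\E\bigl[\exp(M_j/w)\,\mathbf 1\{X_j=0\}\bigr]\le1$.
\end{lem}

\begin{proof}
We may assume $X_j(\emptyset)=0$. Fix an ordering of the inputs, and build a random set by going through them in order. If adding $f$ to the current set would make $X_j=1$, call $f$ \emph{forced} and leave it off. Otherwise add it with probability $p_f$. A given $\eta$ with $X_j(\eta)=0$ is produced with probability
\[
\Pr(\xi=\eta)\prod_{f\text{ forced}}(1-p_f)^{-1}\ \ge\ \Pr(\xi=\eta)\exp\Bigl(\sum_{f\text{ forced}}p_f\Bigr).
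\]
The probabilities on the left sum to one. Now choose the ordering uniformly at random. If $X_j(\eta\cup f)=1$, then $f$ belongs to a witness contained in $\eta\cup f$. It is forced whenever it comes last in that witness, which has probability at least $1/w$. Average over orderings and apply Jensen's inequality.
\end{proof}

\emph{Step 1: reduction to a covariance.} Put $P_e=D_eS(\xi^{[e]})\,D_eS(\xi)$ and $S_e=S(\xi\setminus e)$. Then $0\le P_e\le n^2$, and $\sum_ev_e\E P_e=\sigma^2$ by Lemma~\ref{covid}. Since $s(Y_e)\ge S_e-\mu$, identity \eqref{kap} gives $\kappa/2\ge\sum_ev_e\E[P_e(S_e-\mu)]$. Also
\[
\mu-\E S_e=p_e\,\E D_eS\le\Delta+\E(D_eS-\Delta)_+ .
\]
Therefore
\begin{equation}\label{s1}
-\frac\kappa2\le\Delta\sigma^2+n^2r-\sum_ev_e\cov(P_e,S_e).
\end{equation}

\emph{Step 2: a second use of the covariance identity.} Apply Lemma~\ref{covid} to $S_e$ and $P_e$ as functions of the $2N$ bits $(\xi,\xi')$. Only the bits $\xi_f$ with $f\ne e$ contribute, since $S_e$ depends on no others. We have
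\[
0\le D_fS_e\le\Delta+(D_fS_e-\Delta)_+,\qquad -D_fP_e\le(D_fP_e)_-\le n^2,
\]
where $x_-=\max\{-x,0\}$. Moreover,
\[
v_e\,\E(D_fS_e-\Delta)_+=p_e\,\E\bigl[\mathbf 1\{\xi_e=0\}(D_fS-\Delta)_+\bigr]\le\E(D_fS-\Delta)_+ .
\]
It follows that
\begin{equation}\label{s2}
-\sum_ev_e\cov(P_e,S_e)\le\Delta J+n^2Nr,\qquad J=\sum_{e\ne f}v_ev_f\,\E(D_fP_e)_- .
\end{equation}

\emph{Step 3: how $P_e$ can fall.} Fix $e$ and write $P_e=\sum_{i,j}I_{ij}$, where $I_{ij}=D_eX_i(\xi^{[e]})\,D_eX_j(\xi)\in\{0,1\}$. The quantity $v_f\E(D_fI_{ij})_-$ is $p_f$ times the probability that $\xi_f=0$, $I_{ij}=1$, and switching $\xi_f$ on makes $I_{ij}=0$. By monotonicity, this requires the switch to raise $X_i(\xi^{[e]}\setminus e)$ or $X_j(\xi\setminus e)$ from $0$ to $1$. Hence
\[
\sum_{f\ne e}v_f\,\E(D_fI_{ij})_-\le\E\bigl[I_{ij}\bigl(M_i(\xi^{[e]}\setminus e)+M_j(\xi\setminus e)\bigr)\bigr].
\]
Sum over $i,j,e$ and use the exchangeability of $(\xi,\xi^{[e]})$:
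\[
\frac J2\le\sum_{e,j}v_e\,\E\bigl[D_eS(\xi^{[e]})\,D_eX_j(\xi)\,M_j(\xi\setminus e)\bigr].
\]

\emph{Step 4: truncation.} For $x\ge0$ and $0\le y\le N$,
\[
xy\le w\ell\,x+\Delta\,(y-w\ell)_++N(x-\Delta)_+ .
\]
For any function $\phi$ of the inputs, the definition of $M_j$ gives
\[
\sum_ev_e\,\E\bigl[D_eX_j(\xi)\,\phi(\xi\setminus e)\bigr]=\sum_ep_e\,\E\bigl[\mathbf 1\{\xi_e=0\}D_eX_j(\xi)\,\phi(\xi)\bigr]=\E[M_j\phi].
\]
Use these with $x=D_eS(\xi^{[e]})$, $y=M_j(\xi\setminus e)$ and $\phi=(M_j-w\ell)_+$. We obtain
\[
\frac J2\le w\ell\sigma^2+\Delta\sum_j\E\bigl[M_j(M_j-w\ell)_+\bigr]+nNr .
\]
For $z\ge0$ we have $(\ell+z)z\exp(-z)\le\ell+1$. Taking $z=M_j/w-\ell$ when this is positive,
\[
M_j(M_j-w\ell)_+\le w^2(\ell+1)\exp(-\ell)\exp(M_j/w)\,\mathbf 1\{X_j=0\}.
\]
By Lemma~\ref{ppz} and the inequality $\exp(-\ell)\le\sigma^2/(nw\Delta)$, the middle term in the bound on $J/2$ is at most $w(\ell+1)\sigma^2$. Thus
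\[
J\le(4\ell+2)w\sigma^2+2nNr .
\]
Combining this with \eqref{s1} and \eqref{s2}, and using $w\ge1$,
\[
-\frac\kappa2\le(4\ell+3)\,w\Delta\sigma^2+(n^2+n^2N+2\Delta nN)\,r .
\]
If $\Delta>n$ then $r=0$. Otherwise the coefficient of $r$ is at most $4n^2N$. This proves the theorem. \qed

\end{document}
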